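# A Short Proof of the Covariance Formula for Periodogram Feature Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the energies of a zero mean stationary Gaussian process in fixed frequency intervals, computed from the periodogram at the Fourier frequencies of two time blocks of equal length. Hössjer, Nyberg, Petrovic, Sjöberg and Öberg showed that their asymptotic covariance is proportional to the overlap of the blocks. This is the main technical result behind their Bayesian detector for sensor networks. The present paper makes two contributions: 1) A short, self-contained proof. The covariances of the periodogram ordinates form a nonnegative measure on a torus, and its limit is read off from its Fourier coefficients. The proof is uniform in the shift between the blocks and needs only square summable covariances. 2) A derivation, under the same condition, of the covariance matrix and joint asymptotic normality of the mean-centered feature vectors of a fixed network with bounded attenuations.

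**Key words:** Asymptotic covariance, feature vector, Gaussian process, overlapping blocks, periodogram, weak convergence.

## 1 INTRODUCTION

Linear functionals of the periodogram have a long history, surveyed in [4], [5] and [8]. In the sensor network of [12], each sensor reduces a **time block** of $r$ observations to a **feature vector** of energies in a few frequency bands. The target signal reaches the sensors with different delays, so their blocks cover partly overlapping stretches of it.

The main technical result of [12], Proposition 1, describes the resulting dependence. Let $W$ be a zero mean stationary Gaussian process with spectral density $S_W$ and covariances satisfying $\sum_n |n||C_W(n)|<\infty$. Let $Y_1$ and $Y_2$ be its energies in two intervals $\Omega^1,\Omega^2\subset[0,\pi]$, computed from blocks that start $rd$ time points apart. Then, as $r\to\infty$,

$$
\mathrm{Cov}(Y_1,Y_2)=\frac{8\pi}{r}\,\rho(d)\int_{\Omega^1\cap\Omega^2}S_W^2(\omega)\,d\omega+o(r^{-1}),\qquad \rho(d)=(1-|d|)_+ . \tag{1}
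$$

There are two obstacles to proving (1):

a) When the blocks overlap partially, ordinates at different Fourier frequencies contribute to the leading term, even for white noise.

b) The indicator of a band is discontinuous, and a band contains of the order $r$ frequencies, so errors for single ordinates must be added up with care.

In [12], problem a) is solved by evaluating the contribution of each frequency difference separately. Equal frequencies give $\rho(d)^2$, and the rest of $\rho(d)$ comes from summing the series $\sum_{a\ne0}\sin^2(\pi ad)/(\pi a)^2$. Problem b) is handled by estimates of geometric sums, with a further calculation for the terms that involve sums of frequencies. We know of no other proof of (1) for general $d$. Overlapping blocks are studied in [6] and [15] for the related purpose of estimating a spectral density.

The case $d=0$ is classical. When the periodogram is integrated over all frequencies of a band, it is a trace problem for Toeplitz matrices ([1], [8], [11]), solved for square integrable spectral densities in [13]. The recent treatment in [3] splits off a main term and bounds the remainders by Dirichlet kernel estimates, which also yields rates under smoothness conditions. Sums over Fourier frequencies are treated with cumulant and kernel calculations in [4], and by comparison with the periodogram of the innovations in [5] and [9].

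Our first contribution is a proof of (1) that avoids both a) and b). Gaussian periodogram ordinates have nonnegative covariances, so the left side of (1) is the mass that a measure gives to two rectangles. It then suffices to compute each fixed Fourier coefficient of that measure. The factor $\rho(d)$ appears when we count the entries on a diagonal of a square matrix, and the only error term comes from finitely many rows and columns. No kernel bound, linear representation or smoothness of $S_W$ is used, and the hypothesis can be weakened to $\sum_n C_W^2(n)<\infty$.

The ingredients are not new. We recall the device of identifying a limit measure on a diagonal through its Fourier coefficients from the work of Fox and Taqqu [7] on Toeplitz forms; see also [10]. The limit of our coefficients is a version of Bartlett's formula [2], and the two lemmas go back to Isserlis [14] and Weyl [16]. What we add is that these tools apply directly to the discrete periodogram of shifted blocks, and that they replace all the frequency by frequency estimates.

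As a second contribution we deduce the covariance matrix of the feature vectors, which is Corollary 1 of [12]. We also prove their joint asymptotic normality, which is stated there with a reference to the Central Limit Theorem.

Section 2 defines the model, Section 3 gives the distribution of the feature vectors, and Section 4 discusses the assumptions. The complete proof of (1) is in Appendix A, and the results for the network are proved in Appendix B.

## 2 STOCHASTIC MODEL AND FEATURE VECTORS

### 2.1 Spectral Densities and Band Energies

All processes are real, zero mean, stationary and Gaussian. We write $C_W(n)=E(W_tW_{t+n})$ and assume

$$
\|C_W\|^2:=\sum_{n\in\mathbb Z}C_W^2(n)<\infty . \tag{2}
$$

This is implied by the condition $\sum_n|n||C_W(n)|<\infty$ of [12]. The spectral density $S_W(\omega)=(2\pi)^{-1}\sum_n C_W(n)e^{-in\omega}$ is then a square integrable function on the circle $\mathbb T=\mathbb R/2\pi\mathbb Z$.

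The Fourier frequencies are $\omega_u=2\pi u/r$, with $u$ an integer modulo $r$. The **cells** $J_u=(\omega_u-\pi/r,\omega_u+\pi/r]$ partition $\mathbb T$. For a block $\boldsymbol x\in\mathbb R^r$ and an interval $\Omega\subset[0,\pi]$, the periodogram and the **band energy** are defined, as in [12], by

$$
\hat S_{\boldsymbol x}(\omega)=\frac1{2\pi r}\Big|\sum_{t=1}^r x_te^{-it\omega_u}\Big|^2\quad(\omega\in J_u),\qquad
Y_\Omega(\boldsymbol x)=2\int_\Omega\hat S_{\boldsymbol x}(\omega)\,d\omega .
$$

The end points of $\Omega$ need not be cell boundaries. The periodogram is even almost everywhere, so the discrete Parseval identity gives

$$
0\le Y_\Omega(\boldsymbol x)\le Y_{[0,\pi]}(\boldsymbol x)=\|\boldsymbol x\|^2/r. \tag{3}
$$

### 2.2 Received Signals

Let the target signal $X$ and the noise processes $\varepsilon_1,\dots,\varepsilon_N$ be independent. During time block $q$, Sensor $j$ records

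$$
\boldsymbol Z_{jq}=\big(a_{jq}X_{t+r(q-1-d_{jq})}+\varepsilon_{j,t+r(q-1)}\big)_{t=1}^r . \tag{4}
$$

Here $q$ ranges over a fixed finite set of consecutive integers. The **attenuations** $a_{jq}$ and **delays** $d_{jq}$ are nonrandom and may depend on $r$, with $a_{jq}$ bounded and $rd_{jq}$ an integer. Given fixed disjoint intervals $\Omega_1,\dots,\Omega_M\subset[0,\pi]$, we put $Y_{jqm}=Y_{\Omega_m}(\boldsymbol Z_{jq})$ and collect these variables in a row vector $\boldsymbol Y$.

## 3 DISTRIBUTION OF THE FULL DATA SET

Define $\boldsymbol\mu=(\mu_{jqm})$ by

$$
\mu_{jqm}=2\int_{\Omega_m}\big(a_{jq}^2S_X+S_{\varepsilon_j}\big)\,d\omega . \tag{5}
$$

Define the matrix $\boldsymbol V$ by

$$
V_{jqm,jqm'}=1_{\{m=m'\}}\frac{8\pi}{r}\int_{\Omega_m}\big(a_{jq}^2S_X+S_{\varepsilon_j}\big)^2d\omega \tag{6}
$$

and, when $(j,q)\ne(j',q')$,

$$
V_{jqm,j'q'm'}=1_{\{m=m'\}}\frac{8\pi}{r}\,\rho\big(q'-d_{j'q'}-(q-d_{jq})\big)\,a_{jq}^2a_{j'q'}^2\int_{\Omega_m}S_X^2\,d\omega . \tag{7}
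$$

We show in Appendix B that if $X$ and all $\varepsilon_j$ satisfy (2), then $\boldsymbol Y$ has covariance matrix $\boldsymbol V+o(r^{-1})$ and is asymptotically normal around its mean. Under the stronger summability condition of [12], the mean may be replaced by $\boldsymbol\mu$. This covers the approximation $\boldsymbol Y\sim N(\boldsymbol\mu,\boldsymbol V)$ in formulas (21)–(24) of that paper.

## 4 CONCLUSIONS

We have proved (1) for all pairs of intervals under condition (2), uniformly in the shift. For a statement about all intervals, (2) cannot be weakened. Indeed, for $\Omega^1=\Omega^2=[0,\pi]$, formula (3) and Lemma 1 give

$$
r\,\mathrm{Cov}(Y_1,Y_2)=2\sum_n\rho(d-n/r)\,C_W^2(n).
$$

By Fatou's lemma this tends to infinity if (2) fails and $d$ converges to a point of $(-1,1)$.

Like (1) itself, the argument gives no rate for the remainder. It uses Gaussianity to make the covariances nonnegative, and other processes would require a separate treatment of fourth cumulants.

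## APPENDICES

## A Covariance of Two Band Energies

**Proposition 1** *Let $W$ be a zero mean stationary Gaussian process satisfying (2), and let $\Omega^1,\Omega^2\subset[0,\pi]$ be fixed intervals. Put*

$$
Y_j=Y_{\Omega^j}\big((W_{t+rd_j})_{t=1}^r\big),\qquad j=1,2,
$$

*where the integers $rd_1$ and $rd_2$ may depend on $r$ in any way. Then (1) holds as $r\to\infty$, with $d=d_2-d_1$.*

For fixed real numbers $d_j$, the shifts $rd_j$ are rounded to the nearest integer. This changes $\rho(d)$ by at most $1/r$, so Proposition 1 of [12] is included.

We need two standard facts, and we include their proofs.

**Lemma 1** *If the real and imaginary parts of $A$ and $B$ are jointly Gaussian with zero mean, then*

$$
\mathrm{Cov}(|A|^2,|B|^2)=|E(A\bar B)|^2+|E(AB)|^2 .
$$

**Proof.** Let $U_1,\dots,U_4$ be real and jointly Gaussian with zero mean, and put $c_{ab}=E(U_aU_b)$. The coefficient of $x_1x_2x_3x_4$ in $E\exp(\sum_a x_aU_a)=\exp(\frac12\sum_{a,b}c_{ab}x_ax_b)$ is

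$$
E(U_1U_2U_3U_4)=c_{12}c_{34}+c_{13}c_{24}+c_{14}c_{23}.
$$

By multilinearity this extends to complex variables. Apply it to $(A,\bar A,B,\bar B)$. □

**Lemma 2** *Let $\nu_r$ and $\nu$ be finite nonnegative measures on $\mathbb T^2$. If every Fourier coefficient of $\nu_r$ converges to that of $\nu$, then $\nu_r(R)\to\nu(R)$ for each rectangle $R$ with $\nu(\partial R)=0$.*

**Proof.** Given $\epsilon>0$, there are continuous functions $f\le1_R\le g$ with $\int(g-f)\,d\nu<\epsilon$. By the Weierstrass approximation theorem, we can take them to be real trigonometric polynomials. Then $\nu_r(R)$ lies between $\int f\,d\nu_r$ and $\int g\,d\nu_r$, and these converge to limits within $\epsilon$ of $\nu(R)$. □

**Proof of Proposition 1.** Since $0\le\rho\le1$, it suffices to argue along subsequences on which $\rho(d)$ has a limit $\rho_0$. Let

$$
K(s,t)=E(W_{s+rd_1}W_{t+rd_2})=C_W(t-s+rd),
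$$

and for $(\omega,\omega')\in J_u\times J_v$ put

$$
F(\omega,\omega')=\frac1{2\pi r}\sum_{s,t=1}^rK(s,t)\,e^{i(s\omega_u-t\omega_v)} .
$$

By Lemma 1, the covariance of the first periodogram at $\omega$ and the second at $\omega'$ is $|F(\omega,\omega')|^2+|F(\omega,-\omega')|^2$ almost everywhere. If $\nu_r$ is the measure on $\mathbb T^2$ with density $r|F|^2$, we therefore have

$$
r\,\mathrm{Cov}(Y_1,Y_2)=4\nu_r(\Omega^1\times\Omega^2)+4\nu_r\big(\Omega^1\times(-\Omega^2)\big). \tag{A.1}
$$

We compute the Fourier coefficients of $\nu_r$. Fix integers $h$ and $k$. The integral of $e^{ih\omega}$ over $J_u$ is $(2\pi/r)\kappa_he^{ih\omega_u}$, where $\kappa_h$, the average of $e^{ih\omega}$ over $J_0$, is real and tends to 1. Expanding $|F|^2$ and using orthogonality of the $r$th roots of unity, we get

$$
\begin{aligned}
\int e^{i(h\omega-k\omega')}d\nu_r
&=\frac{\kappa_h\kappa_k}{r^3}\sum_{s,t,s',t'=1}^rK(s,t)K(s',t')\sum_{u,v}e^{i(s+h-s')\omega_u-i(t+k-t')\omega_v}\\
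&=\frac{\kappa_h\kappa_k}{r}\sum_{s,t=1}^rK(s,t)\,K(s\oplus h,t\oplus k),
\end{aligned} \tag{A.2}
$$

where $\oplus$ is addition modulo $r$, with values in $\{1,\dots,r\}$.

Replacing $\oplus$ by $+$ affects only the terms in at most $|h|$ rows and $|k|$ columns. Along any row or column, each of the two factors runs through values of $C_W$ at distinct lags. By the Cauchy–Schwarz inequality, the absolute values of the terms there add up to at most $\|C_W\|^2$, both before and after the replacement. Hence the replacement changes (A.2) by $O(r^{-1})$.

Exactly $r\rho(d-n/r)$ pairs $(s,t)$ satisfy $t-s+rd=n$, so (A.2) equals

$$
\kappa_h\kappa_k\sum_n\rho(d-n/r)\,C_W(n)\,C_W(n+k-h)+O(r^{-1}).
$$

Each weight $\rho(d-n/r)$ lies in $[0,1]$ and tends to $\rho_0$. Dominated convergence and Parseval's identity give

$$
\int e^{i(h\omega-k\omega')}d\nu_r\;\longrightarrow\;\rho_0\sum_nC_W(n)C_W(n+k-h)=2\pi\rho_0\int_{\mathbb T}e^{i(h-k)\omega}S_W^2(\omega)\,d\omega .
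$$

These are the Fourier coefficients of the measure

$$
\nu(R)=2\pi\rho_0\int_{\mathbb T}1_R(\omega,\omega)\,S_W^2(\omega)\,d\omega .
$$

It is carried by the diagonal and has no atoms, so it gives no mass to the boundary of a rectangle. Lemma 2 thus applies to both terms of (A.1). The first tends to $8\pi\rho_0\int_{\Omega^1\cap\Omega^2}S_W^2\,d\omega$. The second tends to zero, because $\Omega^1\cap(-\Omega^2)\subset\{0,\pi\}$. This proves (1). □

## B Covariance and Normality for the Network

**Corollary 1** *In the model of Section 2.2, assume that $X$ and all $\varepsilon_j$ satisfy (2). Then*

$$
\mathrm{Cov}(Y_{jqm},Y_{j'q'm'})=V_{jqm,j'q'm'}+o(r^{-1}).
$$

*If in addition $d_{jq}-d_{j,q+1}\to0$ for all $q$, this covariance is $o(r^{-1})$ when $j'=j$ and $q'\ne q$.*

**Proof.** Take $\Omega^1=\Omega_m$ and $\Omega^2=\Omega_{m'}$. Identity (A.1) holds for any two jointly Gaussian zero mean blocks, with $K$ their cross-covariance matrix. Its right side is a nonnegative quadratic form $Q(K)$, so $\sqrt Q$ is a seminorm. For the blocks $\boldsymbol Z_{jq}$ and $\boldsymbol Z_{j'q'}$, independence gives

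$$
K=a_{jq}a_{j'q'}K_X+1_{\{j=j'\}}K_\varepsilon ,
$$

where $K_X$ and $K_\varepsilon$ are the cross-covariance matrices of the corresponding blocks of $X$ and of $\varepsilon_j$.

Suppose first that $(j,q)=(j',q')$. For fixed $a_{jq}$, we obtain (6) from Proposition 1 with $d=0$ and $W=a_{jq}X+\varepsilon_j$. Both $Q(K)$ and its limit are polynomials of degree at most two in $a_{jq}^2$, so the convergence is uniform for bounded $a_{jq}$.

Otherwise the noise term is either absent, or $j=j'$ and $Q(K_\varepsilon)\to0$ by Proposition 1, since $\rho(q'-q)=0$. Proposition 1 also shows that $Q(K_X)$ is bounded, so the triangle inequality yields

$$
Q(K)=a_{jq}^2a_{j'q'}^2Q(K_X)+o(1).
$$

Now (7) follows from Proposition 1 with $W=X$ and $d=q'-d_{j'q'}-(q-d_{jq})$. Under the additional assumption, $j=j'$ and $q\ne q'$ imply $d\to q'-q$, and hence $\rho(d)\to0$. □

The last step is the classical diagonalization argument for Gaussian quadratic forms ([11], [13]).

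**Corollary 2** *In the model of Section 2.2, assume that $X$ and all $\varepsilon_j$ satisfy (2). Then, for every fixed real vector $\boldsymbol b$,*

$$
E\exp\big(i\sqrt r\,\boldsymbol b(\boldsymbol Y-E\boldsymbol Y)'\big)-\exp\big(-r\,\boldsymbol b\boldsymbol V\boldsymbol b'/2\big)\to0 . \tag{B.1}
$$

*In particular, if $r\boldsymbol V\to\boldsymbol V_0$, then $\sqrt r(\boldsymbol Y-E\boldsymbol Y)$ converges in distribution to $N(\boldsymbol 0,\boldsymbol V_0)$. If $\sum_n|n||C(n)|<\infty$ for the covariance functions of $X$ and all $\varepsilon_j$, then $E\boldsymbol Y=\boldsymbol\mu+O(r^{-1})$, and $E\boldsymbol Y$ may be replaced by $\boldsymbol\mu$ in both statements.*

**Proof.** Stack the blocks (4) into a column vector $\boldsymbol Z$ with covariance matrix $\boldsymbol\Gamma$. For matrices, $\|\cdot\|$ denotes the spectral norm.

A square summable sequence satisfies $\sum_{|n|<r}|C(n)|=o(\sqrt r)$: apply the Cauchy–Schwarz inequality to the terms with $|n|>n_0$, and then let $n_0$ grow. Bounding norms by absolute row sums, we see that each diagonal block of $\boldsymbol\Gamma$ has norm $o(\sqrt r)$. The norm of a nonnegative definite matrix is at most the sum of the norms of its diagonal blocks, so $\|\boldsymbol\Gamma\|=o(\sqrt r)$.

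By (3), $\sqrt r\,\boldsymbol b\boldsymbol Y'=\boldsymbol Z'\boldsymbol H\boldsymbol Z$ for a symmetric matrix with $\|\boldsymbol H\|=O(r^{-1/2})$. Hence $\sqrt r\,\boldsymbol b(\boldsymbol Y-E\boldsymbol Y)'$ has the law of $\sum_l\lambda_l(\zeta_l^2-1)$, where the $\zeta_l$ are independent standard normal variables and the $\lambda_l$ are the eigenvalues of $\boldsymbol\Gamma^{1/2}\boldsymbol H\boldsymbol\Gamma^{1/2}$. The norm bounds and Corollary 1 give

$$
\max_l|\lambda_l|\le\|\boldsymbol H\|\,\|\boldsymbol\Gamma\|\to0,\qquad 2\sum_l\lambda_l^2=r\,\boldsymbol b\boldsymbol V\boldsymbol b'+o(1)=O(1).
$$

Since

$$
Ee^{i\lambda(\zeta^2-1)}=e^{-i\lambda}(1-2i\lambda)^{-1/2}=\exp\big(-\lambda^2+O(|\lambda|^3)\big)
$$

as $\lambda\to0$, multiplying over $l$ proves (B.1). Convergence in distribution follows from Lévy's continuity theorem.

Finally, let $C=a_{jq}^2C_X+C_{\varepsilon_j}$, with spectral density $S$. For $\omega\in J_u$,

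$$
E\hat S_{\boldsymbol Z_{jq}}(\omega)=\frac1{2\pi}\sum_n\rho(n/r)\,C(n)\,e^{-in\omega_u}.
$$

Since $|\rho(n/r)e^{-in\omega_u}-e^{-in\omega}|\le(1+\pi)|n|/r$, this differs from $S(\omega)$ by at most $(1+\pi)\sum_n|n||C(n)|/(2\pi r)$. Integration over $\Omega_m$ gives $EY_{jqm}=\mu_{jqm}+O(r^{-1})$. □
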